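\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\phrag}{Phragm\'en\xspace}
\newcommand{\seqP}{seq-Phragm\'en\xspace}
\newcommand{\eneP}{Enestr\"om-Phragm\'en\xspace}
\newcommand{\sat}{\operatorname{sat}}

\title{The Enestr\"om-Phragm\'en Method Is Almost Optimally Proportional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \eneP method is a greedy committee voting rule from the 1890s in which the supporters of each winner give up a common fraction of their voting weight. The justified representation axioms do not separate it from \phrag's sequential method, whose proportionality degree is about $\ell/2$. We determine the proportionality degree of \eneP exactly, in the worst case over all committee sizes and for both the Hare and the Droop quota. It is at least $\ell-1-\frac12\ln\ell$ and exceeds this value by at most $\frac12$, while no rule can do better than $\ell-1$. We also show that the method satisfies extended justified representation if the required group sizes are multiplied by $(1+\sqrt2)/2$, and for no smaller factor. We then study a family of \emph{equal sacrifice rules}, completed by largest remainders, that includes \eneP and the Method of Equal Shares. We compute the asymptotic degree of every rule in the family, and show that it is $(1-o(1))\ell$ precisely under a convexity condition. The best degree in the family is $\ell-\frac14\ln\ell+O(1)$, attained by a new square-root rule.
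\end{abstract}

\section{Introduction}

In an approval-based committee election, $n$ voters name the candidates they approve, and $k$ candidates are to be chosen \cite{LS23}. A proportional rule should give about $\ell$ representatives to any group of $\ell n/k$ voters who agree on enough candidates. The \emph{proportionality degree} of a rule measures how well it does so: it is the number of approved winners that the members of such a group are guaranteed on average \cite{SFF17,Sko21}.

The known values fall into a pattern. Proportional Approval Voting (PAV) and its local search variants have degree $\ell-1$, which is optimal \cite{AEH18,Sko21}. The two standard \emph{greedy} rules with payments, which elect one candidate at a time and never undo a choice, lose a factor of two. These are \phrag's sequential method (\seqP) and the Method of Equal Shares (MES), and both have degree $\ell/2+O(1)$ \cite{Sko21,LS23}.

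In their study of \phrag's methods, Brill, Freeman, Janson, and Lackner \cite{BFJL} record a third rule of this kind. Under the \emph{\eneP} method, the candidate with the largest weighted support wins, and the weights of its supporters are scaled down so that they lose one quota in total. Like \seqP, it satisfies proportional justified representation (PJR) and fails extended justified representation (EJR) and perfect representation. Unlike \seqP, it is not committee monotonic. On this evidence, there is little reason to use it.

We ask whether the two methods really represent voters equally well. They do not: for large groups, the guarantee of \eneP is almost twice as high, and it is within an additive logarithm of the optimum. The factor of two is thus caused by the way in which the two standard rules divide the cost of a winner. This raises a second question, which we answer for a broad class of rules: which ways of dividing the cost avoid the loss?

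\subsection{Results and Outline of the Paper}

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and notation. In Section~\ref{sec:rules}, we describe \eneP and introduce the \emph{equal sacrifice rules}, each of which is specified by a nonincreasing function $y$. They include a scale of \emph{power rules} with a parameter $r\ge0$. The value $r=0$ gives MES, the value $r=1$ gives \eneP, and the payments of \seqP arise as $r\to\infty$. Section~\ref{sec:game} provides a tool for constructing bad instances. Section~\ref{sec:results} contains the following results.
\begin{itemize}
\item Let $a_0=1$ and $a_{j+1}=1+\sqrt{1+a_j^2}$. The proportionality degree of \eneP equals $j+(\ell^2-a_j^2)/(2\ell)$ for $a_j\le\ell\le a_{j+1}$ (Theorem~\ref{thm:exact} and Table~\ref{tab:values}). The numbers $a_j$ are also its exact thresholds for EJR (Theorem~\ref{thm:ejr}).
\item The degree of an equal sacrifice rule, divided by $\ell$, converges to the integral of the greatest convex minorant of $y$. The limit is $1$ if and only if $y$ is convex (Theorem~\ref{thm:slope}).
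\item The power rules change behavior at $r=\frac12$. The degree is $\ell/(2-2r)+o(\ell)$ for $r<\frac12$, and $\ell-\frac r2\ln\ell+O_r(1)$ for $r\ge\frac12$ (Theorem~\ref{thm:power}). No equal sacrifice rule beats $r=\frac12$ by more than an additive constant, which may depend on the rule (Theorem~\ref{thm:best}).
\end{itemize}
All results hold for the Hare quota and for the Droop quota. The guarantees hold for every $k$, however seats are filled once no candidate reaches the quota. The matching examples need $k$ to be large compared with $\ell$, and they assume that these seats go to the largest remainders, as they do under \eneP.

\begin{table}[t]
\centering
\begin{tabular}{lrrrrrr}
\toprule
$\ell$ & 2 & 3 & 4 & 5 & 10 & 100\\
\midrule
\seqP, upper bound \cite{Sko21} & 1 & 1.5 & 2 & 2.5 & 5 & 50\\
MES, upper bound \cite{LS23} & 1.5 & 2 & 2.5 & 3 & 5.5 & 50.5\\
\eneP (Theorem~\ref{thm:exact}) & 0.75 & 1.53 & 2.37 & 3.24 & 7.89 & 96.73\\
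PAV \cite{AEH18} & 1 & 2 & 3 & 4 & 9 & 99\\
\bottomrule
\end{tabular}
\caption{Proportionality degrees, rounded to two decimal places.}
\label{tab:values}
\end{table}

\section{Related Work}\label{sec:related}

The history of \eneP is told by Janson \cite{Jan16} and by Camps, Mora, and Saumell \cite{CMS19}. The latter authors, and S\'anchez-Fern\'andez, Elkind, and Lackner \cite{SEL17}, showed that the method satisfies PJR but not EJR. Camps et al.\ also computed its limiting seat shares for two parties. We know of no earlier bound on its proportionality degree beyond what follows from PJR. Janson \cite{Jan18} studied, for many election methods, the group sizes at which representation guarantees take effect; Theorem~\ref{thm:ejr} is a result of this type.

EJR is due to Aziz et al.\ \cite{ABC17}, and PJR and average satisfaction to S\'anchez-Fern\'andez et al.\ \cite{SFF17}. The work closest to ours is that of Skowron \cite{Sko21}. He placed the degree of \seqP between $(\ell-1)/2$ and $\ell/2$, and he computed a guarantee of about $0.7\ell-1$ for sequential PAV when $k\le200$. His upper bound serves small parts of a group in cyclic order with the help of outside voters, and we borrow this idea. MES was introduced by Peters and Skowron \cite{PS20}, and its degree lies between $(\ell-1)/2$ and $(\ell+1)/2$ \cite{LS23}. Filos-Ratsikas, Gogulapati, and Kalantzis \cite{FGK26} study the degrees of both rules in participatory budgeting.

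Baychkov \cite{Bay26} recently showed that a penalized version of PAV has degree $\ell-1$ and selects candidates that their supporters can pay for from equal budgets. So a high degree is already known to be compatible with the existence of payments. His rules use global optimization or local search. To our knowledge, no greedy rule has been shown to have degree $(1-o(1))\ell$.

Equal sacrifice is a classical principle of taxation, and the formulas by which our rules divide the cost of a single candidate come from that theory; see Young \cite{You88}. We use the size of the sacrifice to select candidates as well. Jaworski and Skowron \cite{JS22} generalize \seqP in a different way, aiming at degressive and regressive proportionality.

\section{Preliminaries}\label{sec:prelim}

An \emph{instance} consists of voters $N=\{1,\dots,n\}$, candidates $C$, approval sets $A_i\subseteq C$, and a committee size $k\le|C|$. The \emph{supporters} of $c\in C$ are $N_c=\{i: c\in A_i\}$. A rule returns one or more committees $S\subseteq C$ of size $k$. Throughout, the \emph{quota} $q$ is either the Hare quota $n/k$ or the Droop quota $n/(k+1)$. We write $x_+=\max(x,0)$.

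Given $S$, we call a nonempty group $N^*\subseteq N$ \emph{open} if some candidate outside $S$ is approved by all of its members. The \emph{average satisfaction} of $N^*$ is $\sat(N^*)=\frac1{|N^*|}\sum_{i\in N^*}|A_i\cap S|$.

\begin{definition}\label{def:degree}
For real $\ell\ge1$, the \emph{proportionality degree} $d(\ell)$ of a rule is the infimum of $\sat(N^*)$ over all instances, all committees returned by the rule, and all open groups with $|N^*|\ge\ell n/k$.
\end{definition}

This is the form used by Brill and Peters \cite{BP23}, who call it representativeness. Skowron \cite{Sko21} instead considers groups with sufficiently many commonly approved candidates. Our bounds are valid in both senses. Indeed, a group that is not open has all its common candidates elected, and the groups in our examples can be given any number of common candidates.

The next definition relaxes EJR by scaling group sizes, as is done, e.g., in \cite{BBMP25}.

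\begin{definition}
Let $\alpha\ge1$. A rule satisfies \emph{$\alpha$-EJR} if, for every committee it returns and every integer $\ell\ge1$, each group of at least $\alpha\ell n/k$ voters with $\ell$ commonly approved candidates has a member who approves at least $\ell$ winners. EJR is the case $\alpha=1$.
\end{definition}

\section{Enestr\"om-Phragm\'en and Its Relatives}\label{sec:rules}

All rules in this section run for $k$ rounds. Voter $i$ has a \emph{weight} $w_i$, initially $1$, and the \emph{score} of a candidate $c$ is $\sum_{i\in N_c}w_i$. Ties may be broken arbitrarily.

\subsection{The Enestr\"om-Phragm\'en Method}

\noindent\textbf{\eneP:} In each round, elect a remaining candidate of highest score. If this score is $v$ quotas and $v>1$, multiply the weights of its supporters by $1-1/v$. Otherwise, set their weights to $0$.

\smallskip
When $v>1$, the quantity $\ln w_i$ falls by the same amount for all supporters, and the winner is the candidate for which this amount is least. Measuring weights on scales other than the logarithmic one gives further rules.

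\subsection{Equal Sacrifice Rules}

A \emph{rate} is a nonincreasing, right-continuous function $y:[0,\infty)\to[0,\infty)$ with $\int_0^\infty y=1$. For $z,\delta\in[0,\infty]$, let
\[
\varphi(z)=\int_z^\infty y(u)\,du \qquad\text{and}\qquad P(z,\delta)=\varphi(z)-\varphi(z+\delta).
\]
The function $P$ is continuous, nonincreasing in $z$, and nondecreasing and concave in $\delta$. Also, $y(z)>0$ if and only if $\varphi(z)>0$.

\smallskip
\noindent\textbf{Equal sacrifice rule with rate $y$:} Voter $i$ has a \emph{counter} $z_i$, initially $0$, and weight $w_i=\varphi(z_i)$. A remaining candidate $c$ is \emph{affordable} if its score is at least $q$. Its \emph{price} is then the least $\delta\in(0,\infty]$ with
\[
\sum_{i\in N_c}P(z_i,\delta)=q.
\]
In each round, elect an affordable candidate of lowest price, and add this price to the counters of its supporters. If no candidate is affordable, elect a remaining candidate of highest score and set the counters of its supporters to $\infty$.

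\smallskip
We denote the proportionality degree of this rule by $d_y$.

\smallskip
\noindent\textbf{Power rules:} For $r\ge0$, let $\varphi_r(z)=(1-(1-r)z)_+^{1/(1-r)}$ if $r\ne1$, and let $\varphi_1(z)=e^{-z}$. The corresponding rate is $y_r=\varphi_r^{\,r}$ where $\varphi_r>0$, and $y_r=0$ elsewhere. We abbreviate $d_{y_r}$ to $d_r$.

\smallskip
For $r=1$, a candidate with a score of $v\ge1$ quotas has the price given by $e^{-\delta}=1-1/v$, so we recover \eneP. For $r=0$, each supporter pays $\min(w_i,\delta)$. With the Hare quota, this is MES completed by largest remainders. For $r=\frac12$, each supporter's $\sqrt{w_i}$ falls by a common amount, stopping at $0$. We call this the \emph{square-root rule}.

\begin{remark}
For $r>1$, write $(r-1)\delta=\tau^{1-r}$. A supporter's weight then changes from $w$ to $(w^{1-r}+\tau^{1-r})^{1/(1-r)}$, which tends to $\min(w,\tau)$ as $r\to\infty$. Cutting weights down to a common level $\tau$, chosen as high as possible, is a step of \seqP with loads $(1-w_i)/q$, as long as no load exceeds $1/q$. None of our proofs uses this limit.
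\end{remark}

\begin{example}
Let $q=5$, and suppose that the winner has eight supporters of weight $1$ and eight of weight $\frac14$. The two kinds of supporters pay $\frac38$ and $\frac14$ under MES, $\frac7{16}$ and $\frac3{16}$ under the square-root rule, and $\frac12$ and $\frac18$ under \eneP. Cutting to a common level makes them pay $\frac58$ and $0$.
\end{example}

Our guarantees rely only on the rounds in which a group still holds more than one quota.

\begin{lemma}\label{lem:rounds}
Consider a run of an equal sacrifice rule and an open group $N^*$, with common unelected candidate $c^*$. Let $W_t$ be the value of $\frac1q\sum_{i\in N^*}w_i$ after $t$ rounds. There is a least $T\le k$ with $W_T\le1$. In each round $t\le T$, both $c^*$ and the winner are affordable at a finite price.
\end{lemma}

\begin{proof}
If $W_{t-1}>1$, then the score of $c^*$ in round $t$ exceeds $q$. So $c^*$ has a finite price, the winner's price is no higher, and the total weight falls by $q$. If this happens in all $k$ rounds, then $W_k\le(n-kq)/q\le1$.
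\end{proof}

\section{Constructing Bad Instances}\label{sec:game}

To treat a group badly, one should elect candidates that few of its members approve and that are barely cheaper than its common candidates. We express this as a one-player game.

Fix a rate $y$, a real number $\lambda>1$, and an integer $M\ge1$. There are $M$ \emph{blocks} with counters $z_1,\dots,z_M$, initially $0$. Let $W=\frac\lambda M\sum_b\varphi(z_b)$. As long as $W>1$, the \emph{current price} is the unique solution $\delta$ of
\begin{equation}\label{eq:price}
\frac\lambda M\sum_{b=1}^M P(z_b,\delta)=1.
\end{equation}
A \emph{move} picks one block and adds the current price to its counter. A play ends as soon as $W\le1$, and its \emph{cost} is the number of moves divided by $M$.

Three facts follow from \eqref{eq:price}. The current price never decreases. It satisfies $0<\varphi(\delta)<1$, because $\varphi(\delta)=0$ would make the left-hand side equal to $W$. Finally, picking a block with the smallest counter lowers $W$ by at least $1/M$.

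\begin{lemma}\label{lem:realize}
Suppose that a play ends after picking each block $b$ exactly $t_b$ times. Let $1\le\ell<\lambda$ and let $h$ be a positive integer. There is an instance with a group $N^*$ of at least $\ell n/k$ voters, split into $M$ equal blocks, on which the rule with rate $y$ behaves as follows under every tie-breaking. The group has $h$ common unelected candidates, and each voter in block $b$ approves exactly $t_b$ winners. In particular, $d_y(\ell)$ is at most the cost of the play.
\end{lemma}

\begin{proof}
Let move $j\in\{1,\dots,J\}$ add $\delta_j$ to block $b_j$, and let $z_b^j$ be the counters after $j$ moves. Fix $\mu\in(\ell,\lambda)$. For all $j$, we have
\begin{equation}\label{eq:strict}
\frac\mu M\sum_b P(z_b^{j-1},\delta_j)<1,\qquad \frac\mu M\sum_b\varphi(z_b^J)<1,\qquad 0<\varphi(\delta_j)<1.
\end{equation}
These conditions are open. After perturbing the $\delta_j$, and the counters with them, we may assume that $\delta_1<\dots<\delta_J$.

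Let $Q$ be a large integer. We will arrange that $q=Q$, and $o(1)$ refers to $Q\to\infty$. The group $N^*$ consists of $M$ blocks of $\lceil\mu Q/M\rceil$ voters. There are three kinds of candidates.
\begin{itemize}
\item There are $h$ \emph{common} candidates, approved exactly by $N^*$.
\item For each $j$, \emph{batch} $j$ contains one candidate for each voter $i$ in block $b_j$. This candidate is approved by $i$ and by $n_j=\lceil Q/(1-\varphi(\delta_j))\rceil$ new voters who approve nothing else.
\item There are $F$ \emph{fillers}, each approved by $Q-1$ new voters who approve nothing else.
\end{itemize}
Let $n_0$ be the number of voters who do not support a filler. Choose $F\ge n_0$ with $F\equiv n_0\pmod Q$, so that $Q$ divides $n=n_0+F(Q-1)$. Set $k=n/Q$ for the Hare quota and $k=n/Q-1$ for the Droop quota. Then $q=Q$ and $k\le F$. If $F$ is large enough, $k$ exceeds the number of batch candidates and $|N^*|\ge\mu Q\ge\ell n/k$.

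Fillers are never affordable. An unelected candidate of batch $j$ is always affordable, at a price $\delta\le\delta_j$. Its one supporter in $N^*$ pays at most $1$, so $n_j(1-\varphi(\delta))\ge Q-1$. As $\varphi$ is strictly decreasing on $[0,\delta_j]$, this gives $\delta\ge\delta_j-o(1)$, whatever happened in earlier rounds.

We claim that the batches are elected first, and in order. Suppose that the winners so far are the batches before $j$ and a proper subset of batch $j$. Each voter in block $b$ then has a counter of at least $z_b^{j-1}-o(1)$. By \eqref{eq:strict}, $\sum_{i\in N^*}P(z_i,\delta_j)<Q$ for large $Q$. So no common candidate has a price of $\delta_j$ or less, and neither does a candidate of a later batch. The next winner therefore belongs to batch $j$, which proves the claim.

After the last batch, \eqref{eq:strict} shows that the weight of $N^*$ is below $Q-1$ for large $Q$. All remaining seats then go to fillers.
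\end{proof}

\section{Equal Sacrifice and Representation}\label{sec:results}

\subsection{Results for Enestr\"om-Phragm\'en}

Recall that $a_0=1$ and $a_{j+1}=1+\sqrt{1+a_j^2}$, so that $a_1\approx2.414$, $a_2\approx3.613$, and $a_3\approx4.749$. The recursion can be written as $a_{j+1}^2-2a_{j+1}=a_j^2$, and also as $(a_{j+1}-1)^2=(a_j-1)^2+2a_j$. Summing these identities gives
\begin{equation}\label{eq:sums}
a_j^2=1+2\sum_{h=1}^{j}a_h\qquad\text{and}\qquad (a_j-1)^2=2\sum_{h=0}^{j-1}a_h .
\end{equation}
Define
\[
D(\ell)=j+\frac{\ell^2-a_j^2}{2\ell}\qquad\text{for } a_j\le\ell\le a_{j+1}.
\]
This is a continuous increasing function on $[1,\infty)$ with $D(a_j)=j$. The following estimate is proved in the appendix.

\begin{lemma}\label{lem:estimate}
For all $\ell\ge1$, we have $\ell-1-\frac12\ln\ell\le D(\ell)\le\ell-\frac12-\frac12\ln\ell$.
\end{lemma}

The guarantee for \eneP is obtained by reading the election backwards. We undo the last $j$ payments of every member of a group, and show that this restores at most $a_j$ quotas, however large the group is.

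\begin{lemma}\label{lem:lower}
Under \eneP, let $N^*$ be an open group of $\lambda q$ voters, where $\lambda\ge1$. Then $\sat(N^*)\ge D(\lambda)$. Moreover, if $\lambda>a_j$, some member of $N^*$ approves at least $j+1$ winners.
\end{lemma}

\begin{proof}
Take $W_t$ and $T$ from Lemma~\ref{lem:rounds}. A \emph{charge} is a pair $e=(i,t)$ such that $i\in N^*$, $1\le t\le T$, and $i$ approves the winner of round $t$. Let $w_e$ and $w'_e$ be the weights of $i$ before and after this round.

For each $t\le T$, partition $[W_t,W_{t-1}]$ into intervals $I_e$ of length $(w_e-w'_e)/q$, one for each charge of round $t$. Together these intervals tile $[W_T,\lambda]$. The winner of round $t$ has a score of $v\ge W_{t-1}>1$ quotas, because $c^*$ is available. For its charges we have $w_e/q=v|I_e|$ and $w'_e/q=(v-1)|I_e|$. Since $s\le v$ for $s\in I_e$,
\begin{equation}\label{eq:charge}
\frac{w_e}q\ge\int_{I_e}s\,ds\qquad\text{and}\qquad\frac{w'_e}q\ge\int_{I_e}(s-1)_+\,ds .
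\end{equation}

For $j\ge1$, let $w_i^{[j]}$ be the weight of voter $i$ just before her $j$-th last charge, or $1$ if she has fewer than $j$ charges. Let $w_i^{[0]}$ be her weight after round $T$. Put $V_j=\frac1q\sum_{i\in N^*}w_i^{[j]}$. We claim that
\begin{equation}\label{eq:undo}
V_j\le a_j\qquad\text{for all }j\ge0 .
\end{equation}
We have $V_0=W_T\le1$. For $j\ge1$, let $E_j$ be the set of charges that are among the last $j$ of their voter. The intervals $I_e$ with $e\in E_j$ do not overlap, lie in $[V_0,\infty)$, and have total length $V_j-V_0$. If $e$ is the $h$-th last charge of $i$, then $w'_e=w_i^{[h-1]}$. Using \eqref{eq:charge} and the fact that $(s-1)_+$ is nondecreasing, we obtain
\[
\sum_{h=0}^{j-1}V_h\;\ge\;\sum_{e\in E_j}\frac{w'_e}q\;\ge\;\int_{V_0}^{V_j}(s-1)_+\,ds\;=\;\frac{(V_j-1)_+^2}2 .
\]
Now \eqref{eq:undo} follows by induction from the second identity in \eqref{eq:sums}.

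If no member of $N^*$ has more than $j$ charges, then $\lambda=V_j\le a_j$. This proves the second assertion.

For the first, we count each charge as $w_e+(1-w_e)$. By \eqref{eq:charge}, $\frac1q\sum_e w_e\ge\int_{W_T}^\lambda s\,ds\ge(\lambda^2-1)/2$. The sum of $(1-w_e)/q$ over the $h$-th last charges of all members equals $\lambda-V_h$. Hence, for every $j$, the number of charges divided by $q$ is at least
\[
\frac{\lambda^2-1}2+\sum_{h=1}^j(\lambda-a_h)=j\lambda+\frac{\lambda^2-a_j^2}2,
\]
by \eqref{eq:undo} and \eqref{eq:sums}. Dividing by $\lambda$ gives $\sat(N^*)\ge D(\lambda)$.
\end{proof}

Serving the blocks in cyclic order matches both bounds. A \emph{sweep} is a sequence of $M$ moves that picks the blocks $1,\dots,M$ in turn.

\begin{lemma}\label{lem:upper}
Let $y(z)=e^{-z}$, let $a_j<\lambda<a_{j+1}$, and let $\varepsilon>0$. For large $M$, there is a play of cost at most $D(\lambda)+\varepsilon$ that picks no block more than $j+1$ times.
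\end{lemma}

\begin{proof}
Picking a block with $\beta=\lambda\varphi(z_b)$ lowers $W$ by $\beta/(MW)$. Hence it lowers $W^2$ by at least $2\beta/M-\lambda^2/M^2$. A block's value of $\beta$ does not change until the block is picked. So a sweep that starts at $W$ ends at a value $W'$ with
\begin{equation}\label{eq:sweep}
W'^{\,2}\le W^2-2W+\lambda^2/M .
\end{equation}

Choose $\theta<1$ with $D(\lambda)-j<\theta<D(\lambda)-j+\varepsilon$. We pick $\lceil\theta M\rceil$ distinct blocks and then make $j$ sweeps, stopping if the play ends. After the first stage, $W^2\le\lambda^2-2\lambda\theta+\lambda^2/M$, and $\lambda^2-2\lambda\theta<a_j^2$. So for large $M$, the value $W$ is below $a_j$ by a margin independent of $M$. The function $x^2-2x$ is strictly increasing on $[1,\infty)$ and maps $a_h$ to $a_{h-1}^2$. By \eqref{eq:sweep}, successive sweeps therefore bring $W$ below $a_{j-1},\dots,a_0=1$, again by margins independent of $M$. The play ends at a cost of at most $j+\theta+1/M$.
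\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:exact}
With either quota, the proportionality degree of \eneP equals $D(\ell)$ for every real $\ell\ge1$.
\end{theorem}

\begin{proof}
Since $q\le n/k$ and $D$ is increasing, Lemma~\ref{lem:lower} gives $d_1(\ell)\ge D(\ell)$. For the converse, apply Lemmas~\ref{lem:upper} and~\ref{lem:realize}, and let $\lambda\downarrow\ell$ and $\varepsilon\downarrow0$.
\end{proof}

The same three lemmas determine the guarantee for the best-served member of a group.

\begin{theorem}\label{thm:ejr}
Consider \eneP with either quota, and let $j\ge0$. Every open group of more than $a_jq$ voters has a member who approves at least $j+1$ winners. Conversely, if $1\le\ell<a_j$, there are instances in which a group of at least $\ell n/k$ voters has arbitrarily many common unelected candidates, and no member approves more than $j$ winners.
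\end{theorem}

By Lemma~\ref{lem:estimate}, $a_j=j+\frac12\ln j+O(1)$. So all members of a group can fall short of $\ell$ by $\frac12\ln\ell-O(1)$ simultaneously. In relative terms, the worst violation of EJR occurs at $\ell=2$.

\begin{corollary}
With either quota, \eneP satisfies $\alpha$-EJR if and only if $\alpha\ge(1+\sqrt2)/2\approx1.207$.
\end{corollary}

\begin{proof}
Let $\alpha^*=(1+\sqrt2)/2=a_1/2$. If $\alpha<\alpha^*$, then Theorem~\ref{thm:ejr} with $j=1$ yields a violation for $\ell=2$. For $j\ge1$, we have $a_{j+1}-a_j\le1+1/(2a_1)=\alpha^*$. Hence $a_{\ell-1}\le\alpha^*\ell$ for all integers $\ell\ge1$. As $\alpha^*$ is irrational, a group of at least $\alpha^*\ell n/k$ voters has strictly more than $a_{\ell-1}q$ voters. If it is open, Theorem~\ref{thm:ejr} applies. Otherwise, its $\ell$ common candidates are all elected.
\end{proof}

\subsection{Results for General Rates}

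We next identify the property that separates \eneP from MES. The lower bound follows the average counter of a group.

\begin{lemma}\label{lem:jensen}
Let $y$ be a rate, and let $g$ be convex and nonincreasing with $0\le g\le y$. Fix $\ell\ge1$. If $\ell\int_z^\infty g>1$, define $\Delta(z)$ by $\ell\int_z^{z+\Delta(z)}g=1$; otherwise, let $\Delta(z)=\infty$. Then
\[
d_y(\ell)\ge\int_0^\infty\frac{dz}{\Delta(z)} .
\]
\end{lemma}

\begin{proof}
Let $N^*$ be an open group of at least $\ell q$ voters, and take $c^*$ and $T$ from Lemma~\ref{lem:rounds}. Let $\zeta_t$ be the average counter in $N^*$ after $t\le T$ rounds; it is finite. At that moment, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac1q\sum_{i\in N^*}P(z_i,\delta)\ge\frac\ell{|N^*|}\sum_{i\in N^*}\int_0^\delta g(z_i+u)\,du\ge\ell\int_0^\delta g(\zeta_t+u)\,du
\end{equation}
for all $\delta\in(0,\infty]$. So in each round $t\le T$, the price of $c^*$ is at most $\Delta(\zeta_{t-1})$, and hence so is the price $\delta_t$ of the winner. Let $\theta_t$ be the fraction of $N^*$ that approves this winner. Since $\Delta$ is nondecreasing,
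\[
\theta_t=\frac{\zeta_t-\zeta_{t-1}}{\delta_t}\ge\int_{\zeta_{t-1}}^{\zeta_t}\frac{dz}{\Delta(z)} .
\]
Summing yields $\sat(N^*)\ge\int_0^{\zeta_T}dz/\Delta(z)$. Finally, \eqref{eq:jensen} with $\delta=\infty$ shows that $\ell\int_{\zeta_T}^\infty g\le W_T\le1$. Thus $\Delta(z)=\infty$ for $z\ge\zeta_T$.
\end{proof}

Let $\breve y$ denote the greatest convex function on $[0,\infty)$ that is bounded above by $y$. It is nonnegative and bounded, and therefore nonincreasing.

\begin{theorem}\label{thm:slope}
For every rate $y$,
\[
\lim_{\ell\to\infty}\frac{d_y(\ell)}\ell=\int_0^\infty\breve y(z)\,dz .
\]
The limit equals $1$ if and only if $y$ is convex.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:jensen} with $g=\breve y$. If $z>0$ and $\breve y(z)>0$, then $\Delta(z)\to0$ as $\ell\to\infty$. The number $1/(\ell\Delta(z))$ is the mean of $\breve y$ on $[z,z+\Delta(z)]$, so it tends to $\breve y(z)$. Fatou's lemma gives $\liminf d_y(\ell)/\ell\ge\int\breve y$.

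For the upper bound, we first approximate $\breve y$ by a polygon. Let $\eta>0$, and let $R$ be a positive multiple of $\eta$. Let $L:[0,R]\to\mathbb R$ be the lower convex hull of the points $(i\eta,y(i\eta))$ with $0\le i\eta\le R$. It is nonincreasing, and $L=y$ at its vertices $0=x_0<\dots<x_h=R$. Consider the function equal to $L(z+\eta)-y(R)$ for $0\le z\le R-\eta$, and to $0$ for larger $z$. It is convex. It is also at most $y$, because $L(z+\eta)\le L(i\eta)\le y(i\eta)\le y(z)$ for $(i-1)\eta\le z\le i\eta$. So it is at most $\breve y$, and
\begin{equation}\label{eq:polygon}
\int_0^RL\le\int_0^\infty\breve y+\eta\,y(0)+R\,y(R).
\end{equation}

We now play the game of Section~\ref{sec:game} in stages $j=0,\dots,h-1$, stopping if the play ends. At the start of stage $j$, all counters are at least $x_j$. For $b=1,\dots,M$ in turn, we pick block $b$ until its counter is at least $x_{j+1}$. We have $P(z,\delta)\le\delta y(z)$. So by \eqref{eq:price}, the current price during the turn of block $b$ is at least $1/(\lambda Y_b)$, where
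\[
Y_b=\frac{b-1}M\,y(x_{j+1})+\frac{M-b+1}M\,y(x_j).
\]
Block $b$ is therefore picked at most $\lambda Y_b(x_{j+1}-x_j)+1$ times in this stage. The mean of the $Y_b$ is at most $\frac12(y(x_j)+y(x_{j+1}))+y(0)/M$. Thus all stages together cost at most $\lambda\int_0^RL+\lambda Ry(0)/M+h$.

If the play is not over, we now have $W\le\lambda\varphi(R)$. Always picking a block with the smallest counter ends it at a further cost of at most $\lambda\varphi(R)$. Lemma~\ref{lem:realize}, with $M\to\infty$ and $\lambda\downarrow\ell$, gives
\[
d_y(\ell)\le\ell\Bigl(\int_0^RL+\varphi(R)\Bigr)+h .
\]
Here $h$ does not depend on $\ell$. As $y$ is nonincreasing and integrable, both $\varphi(R)$ and $Ry(R)$ tend to $0$ as $R\to\infty$. With \eqref{eq:polygon} and $\eta\to0$, we conclude that $\limsup d_y(\ell)/\ell\le\int\breve y$.

If $y$ is convex, the limit is $\int y=1$. Conversely, if the limit is $1$, then $y=\breve y$ almost everywhere. Right-continuity gives $y=\breve y$ on $(0,\infty)$, and then convexity on $[0,\infty)$.
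\end{proof}

The play in this proof explains the factor of two. For MES, the rate is the indicator function of $[0,1)$, its convex minorant is $(1-z)_+$, and the play exhausts the voters one block after another. When the rate is convex, such uneven treatment gains nothing to first order.

\subsection{Results for the Power Rules}

For convex rates, a smaller loss remains. When blocks are served cyclically, the block whose turn has come is the richest, and so it pays a little more than the average block would. The next lemma adds up these surcharges.

\begin{lemma}\label{lem:log}
Let $r>0$, and let $y$ be a rate such that $y/\varphi^r$ is nonincreasing where $\varphi>0$. Then, for all $\ell\ge1$,
\[
d_y(\ell)\le\ell+1-\frac r2\ln\Bigl(1+\frac\ell{3r+3}\Bigr).
\]
\end{lemma}

\begin{proof}
We make sweeps until the play ends. Since the current price never decreases, induction shows that the picked block has the smallest counter before its move and the largest after it.

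Consider a move at price $\delta$ on a block with counter $Z$. Let $\beta=\lambda\varphi(Z)$ and $\pi=\lambda P(Z,\delta)$. The move lowers $W$ by $\pi/M$, and $\pi\ge1$. We claim that, with $W$ taken before the move,
\begin{equation}\label{eq:surcharge}
\pi\ge1+\frac{r(\beta-W)}{W+2r+1}.
\end{equation}
Take any block, with counter $z\in[Z,Z+\delta]$. Let $e=\beta-\lambda\varphi(z)$ and $p=\lambda P(z,\delta)$; both lie in $[0,\pi]$. Over all blocks, the mean of $e$ is $\beta-W$ and the mean of $p$ is $1$. In particular, $W\le\beta\le W+\pi$. For $u\in[Z,z]$ with $\varphi(u)>0$, the hypothesis gives
\[
\frac{y(u+\delta)}{y(u)}\le\Bigl(1-\frac{P(u,\delta)}{\varphi(u)}\Bigr)^r\le\Bigl(1-\frac p\beta\Bigr)^r\le\frac\beta{\beta+rp},
\]
where the last step uses $(1-x)^r\le\exp(-rx)\le1/(1+rx)$. Consequently,
\[
\pi-p=\lambda\int_Z^z\bigl(y(u)-y(u+\delta)\bigr)\,du\ge\frac{rp}{\beta+rp}\,e\ge\frac{rp}{\beta+r\pi}\,e .
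\]
Solving for $p$, and using $\beta+r\pi+re\le W+(2r+1)\pi\le\pi(W+2r+1)$, we get
\[
p\le\pi-\frac{\pi re}{\beta+r\pi+re}\le\pi-\frac{re}{W+2r+1}.
\]
Averaging over the blocks proves \eqref{eq:surcharge}.

Now consider a complete sweep that starts at $W=V>1$. The values of $\beta$ in its $M$ moves have mean $V$, while $W\le V-i/M$ after $i$ moves. So $\beta-W$ has mean at least $(M-1)/(2M)$. By \eqref{eq:surcharge}, the sweep lowers $W$ by at least
\[
\sigma=1+\frac s{V+2r+1},\qquad\text{where } s=\frac{r(M-1)}{2M}.
\]
The function $H(x)=x-s\ln(x+3r+3)$ is increasing and convex for $x\ge-1$. Since $\sigma\le2$ and $s\le r$, the sweep lowers $H(W)$ by at least
\[
\sigma H'(V-2)=\sigma\Bigl(1-\frac s{V+3r+1}\Bigr)\ge\sigma\Bigl(1-\frac s{V+2r+1+s}\Bigr)=1 .
\]
There are thus at most $H(\lambda)-H(0)$ complete sweeps, followed by at most one incomplete sweep. Apply Lemma~\ref{lem:realize}, and let $M\to\infty$ and $\lambda\downarrow\ell$.
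\end{proof}

\begin{theorem}\label{thm:power}
For each fixed $r\ge0$, as $\ell\to\infty$,
\[
d_r(\ell)=
\begin{cases}
\dfrac{\ell}{2-2r}+o(\ell)&\text{if } r<\frac12,\\[2ex]
\ell-\dfrac r2\ln\ell+O_r(1)&\text{if } r\ge\frac12 .
\end{cases}
\]
Moreover, the square-root rule satisfies $d_{1/2}(\ell)\ge\ell-\frac14\ln\ell-\frac54$ for all $\ell\ge1$.
\end{theorem}

\begin{proof}
For $r\neq1$, we have $y_r(z)=(1-(1-r)z)^{r/(1-r)}$ wherever $\varphi_r(z)>0$. If $r<\frac12$, the exponent lies in $[0,1)$. The convex function $(1-(1-r)z)_+$ is then at most $y_r$. It agrees with $y_r$ at $0$ and on $[1/(1-r),\infty)$, and it is affine in between. So it equals $\breve y_r$. Its integral is $1/(2-2r)$, and Theorem~\ref{thm:slope} applies.

Let $r\ge\frac12$. The upper bound is Lemma~\ref{lem:log}. The rate $y_r$ is convex, so we can use Lemma~\ref{lem:jensen} with $g=y_r$. Substitute $x=\ell\varphi_r(z)$. Then $dz=-\ell^{r-1}x^{-r}\,dx$ and $\Delta(z)=\ell^{r-1}\int_{x-1}^xs^{-r}\,ds$ for $x>1$. Hence
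\[
d_r(\ell)\ge\int_1^\ell\Bigl(\int_0^1\bigl(1-\tfrac ux\bigr)^{-r}du\Bigr)^{-1}dx .
\]
The integrand is nonnegative, and it equals $1-\frac r{2x}+O_r(x^{-2})$ for $x\ge2$. This gives the lower bound. For $r=\frac12$, the integrand is $\frac12\bigl(1+\sqrt{1-1/x}\bigr)\ge1-\frac1{4x}-\frac1{4x^2}$, and integrating proves the last assertion.
\end{proof}

The square-root rule is asymptotically the best power rule. It remains best when all rates are allowed.

\begin{theorem}\label{thm:best}
For every rate $y$, there is a constant $K_y$ such that $d_y(\ell)\le\ell-\frac14\ln\ell+K_y$ for all $\ell\ge1$.
\end{theorem}

\begin{proof}
Always picking a block with the smallest counter shows that $d_y(\ell)\le\ell$, so it suffices to consider large $\ell$. If $y$ is not convex, the bound follows from Theorem~\ref{thm:slope}.

Suppose that $y$ is convex. It is then continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. Let $z>0$ be a point of differentiability with $\varphi(z)>0$. The graph of $y$ lies above its tangent at $z$. As $y$ is integrable, this forces $y'(z)<0$, and it gives $\varphi(z)\ge y(z)^2/(2|y'(z)|)$. At such a point,
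\[
\Bigl(\frac{y^2}\varphi\Bigr)'=\frac{y\,(2y'\varphi+y^2)}{\varphi^2}\le0 .
\]
So $y/\varphi^{1/2}$ is nonincreasing where $\varphi>0$, and Lemma~\ref{lem:log} applies with $r=\frac12$.
\end{proof}

\section{Conclusion}

Although \eneP and \seqP satisfy the same justified representation axioms in \cite{BFJL}, their proportionality degrees differ asymptotically by a factor of two. For $\ell\ge5$, the degree of \eneP also exceeds that of MES, even though only MES satisfies EJR. Seen as ways of sharing costs, MES and \seqP are the two ends of one scale. Every power rule strictly between them has an asymptotically higher degree, and the degree is $(1-o(1))\ell$ for all $r\ge\frac12$.

Several questions remain. Our worst cases use very large committees, and we have not determined the degree of \eneP for a given $k$. Theorem~\ref{thm:best} concerns equal sacrifice rules only, and it leaves open whether other ways of dividing the cost of a winner can reduce the loss below $\frac14\ln\ell$. Finally, it would be useful to know whether the advantage of \eneP and the square-root rule is visible in real elections.

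\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:estimate}}

Let $G(x)=x-1-\frac12\ln x$. We must show that $0\le D-G\le\frac12$.

We begin with the points $a_j$. Put $\varepsilon_j=a_{j+1}-a_j-1=\sqrt{1+a_j^2}-a_j$. Since $a_j\ge j+1$, we have $0<\varepsilon_j\le\min\{\sqrt2-1,\,1/(2j+2)\}$. Solving for $a_j$ gives
\[
a_j=\frac{1-\varepsilon_j^2}{2\varepsilon_j}\qquad\text{and}\qquad a_{j+1}=\frac{(1+\varepsilon_j)^2}{2\varepsilon_j}.
\]
Therefore, from $a_j$ to $a_{j+1}$, the function $D-G$ changes by
\[
\frac12\ln\frac{1+\varepsilon_j}{1-\varepsilon_j}-\varepsilon_j=\frac{\varepsilon_j^3}3+\frac{\varepsilon_j^5}5+\dots\in\Bigl[0,\frac{\varepsilon_j^3}2\Bigr].
\]
As $D(1)=G(1)=0$, it follows that $0\le D(a_j)-G(a_j)\le\frac1{16}\sum_{i\ge1}i^{-3}<\frac18$ for all $j$.

On $[a_j,a_{j+1}]$, we have $(D-G)''(x)=-a_j^2/x^3-1/(2x^2)\in[-\frac32,0]$. This interval has length at most $\sqrt2$. So $D-G$ lies above its chord and exceeds it by at most $\frac32\cdot\frac{(\sqrt2)^2}8=\frac38$. Together with the bound at the endpoints, this gives $0\le D-G\le\frac12$. \qed

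\end{document}
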